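# STABILITY THRESHOLDS FOR STOCHASTIC PRICE ADJUSTMENT WITH UNEVEN REACTIONS

Claude

*Autonomous unpublished manuscript*

*Each of $N$ sellers moves its price by an increasing Lipschitz function of its own random excess demand. Shocks are independent and identically distributed, and in every state the market is a Euclidean contraction of modulus $\rho<1$. We ask how large $\rho$ may be if prices are to converge to a unique limit in every such market. Let $\alpha$ be the ratio of the steepest to the flattest slope of the reaction. For $2\le N\le\alpha+1$ the threshold is exactly $(\alpha+N-1)/\sqrt{N(\alpha^2+N-1)}$. For finite $\alpha$ it approaches $2\sqrt\alpha/(\alpha+1)$ exponentially fast in $N$, and it reaches that value with finitely many sellers if and only if $\alpha$ is rational. Beyond these thresholds, a quicker response to shortages than to surpluses can cause unbounded inflation together with growing excess supply.*

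## 1. INTRODUCTION

In the deterministic theory of markets with gross substitutes, it matters little whether prices move in proportion to excess demand or by another sign-preserving function of it [1]. Barta and Varaiya [2] noticed that it does matter when demand is random. They prove that proportional adjustment with decreasing gains leads to the competitive equilibrium. They then consider a nonlinear reaction, their rule (3.8), and state without proof that prices still converge, now to a point where the expected reaction vanishes. Their leading case is

$$H(z)=\alpha z\quad(z\ge0),\qquad H(z)=z\quad(z<0),\qquad \alpha>1. \tag{1.1}$$

They conclude that such sellers settle at prices with excess supply.

With two sellers the convergence statement is already false. Measure prices from the competitive equilibrium. With probability one half let the excess demands be

$$x^1=1-p^1+2p^2,\qquad x^2=-1+2p^1-5p^2,$$

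and otherwise let the firms exchange roles. In both states the goods are gross substitutes and the Jacobian is symmetric and negative definite. The average market satisfies the assumptions of [2, T3.1]. But if $\alpha\ge3$, then in the first state

$$H(x^1)+H(x^2)\ge3x^1+x^2=2-p^1+p^2 .$$

Averaging over the two states, the expected reactions sum to at least 2 at every price vector. The asserted limit does not exist.

This article determines how much of the statement can be saved. We (a) locate the boundary of its validity in terms of the number of firms and the unevenness of their reaction, (b) show that every nonlinear increasing Lipschitz reaction meets such a boundary, and (c) construct markets beyond it with inflation, several stable outcomes, or cycles.

Mathematically, the Euclidean norm gives a sufficient condition for convergence through the inequalities of Kantorovich [3] and Strang [4]. The work lies in deciding whether that condition is necessary. With fewer than $\alpha+1$ firms it is not, and the exact answer comes from a sharp inequality for another $\ell_p$ norm. With more firms it is necessary precisely when $1/(\alpha+1)$ is the value of a zero-one matrix game of the right size.

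Section 2 states the thresholds and gives the convergence half of the proof. Section 3 constructs the markets for the other half. Earlier work on nonlinear stochastic approximation is compared in Section 4.

## 2. An Abstract Model of Uneven Reaction

There are $N\ge2$ firms with prices $p=(p^1,\dots,p^N)\in R^N$. Firm $i$ observes its excess demand $x^i(p_t,\xi_{t+1})$ and sets

$$p^i_{t+1}=p^i_t+\gamma_tH[x^i(p_t,\xi_{t+1})]. \tag{2.1}$$

We apply $H$ to vectors componentwise. The averaged equation is

$$\dot p=F(p),\qquad F(p)=EH[x(p,\xi)]. \tag{2.2}$$

Throughout, $|\cdot|$ is the Euclidean norm, $E_t$ is expectation given the past, and $c,C$ are positive constants which may change from line to line. The assumptions are these.

(C1) The gains $\gamma_t>0$ are constants with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$.

(C2) The states $\xi_t$ are independent and identically distributed, $E|x(0,\xi)|^2<\infty$, and for some $\rho<1$ and all $p,q,\xi$,

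$$|(p+x(p,\xi))-(q+x(q,\xi))|\le\rho|p-q|.$$

(C3) $H$ is strictly increasing, Lipschitz and nonlinear, with $H(0)=0$.

A market satisfying (C2) has *modulus* $\rho$. It is *symmetric* if $x(\cdot,\xi)$ is a gradient in each state. The *slope ratio* $\alpha\in(1,\infty]$ of $H$ is the supremum of its difference quotients divided by their infimum.

Call $H$ *safe* at $(N,\rho)$ if, in every $N$-firm market of modulus $\rho$, $F$ has exactly one zero $\hat p$ and $p_t\to\hat p$ a.s. for every initial point and all gains satisfying (C1). Let $\rho_N(H)$ be the supremum of the safe moduli.

The answer involves one combinatorial notion. A *design* of value $m\in(0,1)$ on $n$ firms consists of positive weights $w_1,\dots,w_n$ with sum one and a random set $S$ of these firms such that

$$\sum_{i\in S}w_i=m\ \text{ always},\qquad P(i\in S)=m\ \text{ for every } i. \tag{2.3}$$

Let $\mathcal V_N$ be the set of values of designs on at most $N$ firms. Equal weights and a uniformly chosen set of size $k$ show that $k/n\in\mathcal V_N$ for $0<k<n\le N$.

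Equivalently, $\mathcal V_N$ consists of the values in $(0,1)$ of zero-sum games with a zero-one payoff matrix having at most $N$ columns. Indeed, (2.3) describes optimal strategies for the incidence matrix of sets and firms. Conversely, optimal strategies satisfy (2.3) on their supports. Hence $\mathcal V_N$ is a finite set of rational numbers.

For $\alpha<\infty$ put

$$\mu_1=1-m+m\alpha,\quad \mu_2=1-m+m\alpha^2,\quad r(m)=\frac{\mu_1}{\sqrt{\mu_2}},\quad m_*=\frac1{\alpha+1},\quad r_*=\frac{2\sqrt\alpha}{\alpha+1}.$$

For $\alpha=\infty$ put $r(m)=\sqrt m$. Direct calculation gives

$$(\alpha+1)\mu_1=\mu_2+\alpha,\qquad r(m)^2-r_*^2=\frac{(\alpha-1)^2(m-m_*)^2}{\mu_2}. \tag{2.4}$$

**T2.1.** *Let $H$ satisfy (C3), with slope ratio $\alpha$.*

*(i) If $2\le N\le\alpha+1$, then*

$$\rho_N(H)=r(1/N)=\frac{\alpha+N-1}{\sqrt{N(\alpha^2+N-1)}},$$

*which is read as $N^{-1/2}$ when $\alpha=\infty$.*

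*(ii) If $\alpha<\infty$, then for every $N\ge2$,*

$$r_*\le\rho_N(H)\le\min_{m\in\mathcal V_N}r(m),$$

*and $\rho_N(H)=r_*$ if and only if $m_*\in\mathcal V_N$. In particular, equality holds for some $N$ if and only if $\alpha$ is rational. For integer $\alpha$ it holds for all $N\ge\alpha+1$.*

*(iii) If $\alpha<\infty$ and $N\ge L=\lceil2\alpha+2\rceil$, then $\rho_N(H)^2-r_*^2\le4^{-N/L}$.*

*All three statements remain true if only symmetric markets are admitted.*

Before the proof we interpret (C2). Suppose that in each state the Jacobian of excess demand is symmetric, with eigenvalues in $[-\kappa l,-l]$ for fixed $l>0$ and $\kappa\ge1$. A change in the unit of quantity, which leaves $\alpha$ unchanged, then gives (C2) with $\rho=(\kappa-1)/(\kappa+1)$. The condition $\rho<r_*$ becomes

$$(\sqrt\alpha-1)(\sqrt\kappa-1)<2. \tag{2.5}$$

Thus (C2) is a quantitative law of demand, imposed state by state.

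The proof uses four lemmas. When $\alpha<\infty$, rescale $H$ and the gains so that the difference quotients of $H$ lie in $[1,\alpha]$. Let $\mathcal M_\rho$ be the convex hull of the matrices $D(I-B)$, where $D$ is diagonal with entries in $[1,\alpha]$ and $B$ has Euclidean operator norm at most $\rho$. This set is compact. Call it *contracting* if, in some norm, $\|\exp(-tM)\|\le \exp(-ct)$ for all $M\in\mathcal M_\rho$ and $t\ge0$.

**L2.1.** *$H$ is safe at $(N,\rho)$ if (a) $\alpha<\infty$ and $\mathcal M_\rho$ is contracting, or (b) $\rho<N^{-1/2}$.*

*Proof.* See Appendix A.1.

**L2.2.** *Let $\alpha<\infty$, $y_i\ge0$ and $d_i\in[1,\alpha]$ for $i=1,\dots,N$. The inequality*

$$\sum d_iy_i^{s+1}\ \ge\ r\Big(\sum d_i^2y_i^{2s}\Big)^{1/2}\Big(\sum y_i^2\Big)^{1/2} \tag{2.6}$$

*holds with $s=1$ and $r=r_*$. If $N<\alpha+1$, it also holds with*

$$s=\frac{\alpha^2+N-1}{\alpha N},\qquad r=r(1/N).$$

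*Proof.* Both sides are homogeneous of degree $s+1$ in $y$, and we may assume $y\neq0$. The first case is Kantorovich's inequality. For $|y|=1$, the bound $(d_i-1)(\alpha-d_i)\ge0$ gives

$$(\alpha+1)\sum d_iy_i^2\ \ge\ \sum d_i^2y_i^2+\alpha\ \ge\ 2\sqrt\alpha\Big(\sum d_i^2y_i^2\Big)^{1/2}. \tag{2.7}$$

In the second case take $m=1/N$, so that $s=\mu_2/\alpha>1$. Put $z_i=d_iy_i^{s-1}$ and scale $y$ so that $\max z_i=\alpha$. Define

$$h(z)=2z-\frac{\mu_1}{\mu_2}z^2-\mu_1,\qquad g(z)=z^{2/(s-1)}h(z).$$

The definitions of $\mu_1$ and $\mu_2$ give $h(\alpha)+(N-1)h(1)=0$. For $z>0$, the derivative $g'(z)$ has the sign of

$$h(z)+\frac{s-1}2zh'(z)=(s+1)z-\frac{\mu_1}\alpha z^2-\mu_1=\frac{\mu_1}\alpha(z-1)(\alpha-z),$$

where we used (2.4). So the minimum of $g$ on $[0,\alpha]$ is $g(1)=h(1)$. In particular $h(1)\le g(0)=0$, and therefore $h(\alpha)\ge0$.

Now consider the terms $y_i^2h(z_i)$. Choose an index with $z_i=\alpha$. It has $y_i\ge1$, so its term is at least $h(\alpha)$. Every other term is at least $h(1)$. This is clear if $h(z_i)\ge0$. If $h(z_i)<0$, then $y_i^2\le z_i^{2/(s-1)}$ shows that the term is at least $g(z_i)\ge h(1)$.

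Hence $\sum y_i^2h(z_i)\ge0$, that is,

$$2\sum d_iy_i^{s+1}\ \ge\ \frac{\mu_1}{\mu_2}\sum d_i^2y_i^{2s}+\mu_1\sum y_i^2 .$$

The arithmetic-geometric mean inequality gives (2.6). ∎

**L2.3.** *If $\alpha<\infty$ and $m_*\notin\mathcal V_N$, then $\mathcal M_\rho$ is contracting for some $\rho>r_*$.*

*Proof.* See Appendix A.2.

**L2.4.** *Let $L\ge4$ and $J\ge1$ be integers, and let $Q=L(2^J-1)$. Every multiple of $1/Q$ in $[2/L,\,1-2/L]$ belongs to $\mathcal V_{LJ}$.*

*Proof.* See Appendix A.3.

*Proof of T2.1.* Suppose (2.6) holds and $\rho<r$. For $e\in R^N$ put $u_i=|e_i|^s\operatorname{sgn}e_i$. Then

$$u^\top D(I-B)e\ \ge\ u^\top De-\rho|Du||e|\ \ge\ (1-\rho/r)\,u^\top De\ \ge\ (1-\rho/r)\sum|e_i|^{s+1}.$$

The bound passes to convex combinations. Since $u$ is the gradient of $\sum|e_i|^{s+1}/(s+1)$, the set $\mathcal M_\rho$ is contracting in the $\ell_{s+1}$ norm. With L2.1 this proves the lower bounds in (i) and (ii). For $N=\alpha+1$ note that $r(1/N)=r_*$, and for $\alpha=\infty$ use L2.1(b).

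The upper bounds follow from T3.2 below, whose markets are symmetric. If $m_*\in\mathcal V_N$, the bounds in (ii) coincide. Otherwise L2.3 and L2.1 give $\rho_N(H)>r_*$.

For (iii), take $J=\lfloor N/L\rfloor$ in L2.4. The interval there contains $m_*$, and its endpoints are multiples of $1/Q$. So some $m\in\mathcal V_N$ has $|m-m_*|\le1/(2Q)\le2^{-J}/L$. By (2.4), $r(m)^2-r_*^2\le4^{-J-1}\le4^{-N/L}$. ∎

## 3. Some Concrete Markets

Each market below is built from a design on $n$ firms and has finitely many states. Further firms with $x^i=-p^i$ may be added without changing the number of zeros of $F$. The origin may be moved to any positive price vector.

Put $v_i=\sqrt{w_i}$. Let $D_S$ be diagonal, with entry $\alpha$ on $S$ and 1 elsewhere, and write $r=r(m)$. By (2.3),

$$v^\top D_Sv=\mu_1,\qquad|D_Sv|^2=\mu_2,\qquad ED_S=\mu_1I,\qquad ED_S^2=\mu_2I. \tag{3.1}$$

Thus $a_S=D_Sv/\sqrt{\mu_2}$ is a unit vector with $v^\top a_S=r<1$ and $Ea_S=rv$. Also put

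$$\omega_S=(D_S-\mu_1I)v,\qquad\nu^2=\mu_2-\mu_1^2>0.$$

Then $E\omega_S=0$ and $v^\top\omega_S=0$.

We shall twice use a standard trapping estimate. Let $W\ge0$ be smooth with $W(p_0)=0$. Suppose that $\{W\le\delta\}$ is compact and that $\nabla W^\top F\le0$ on it. If $\sum\gamma_t^2\le1$, Taylor's formula gives $E_tW(p_{t+1})\le W(p_t)+C\gamma_t^2$ until the first exit from this set. Stopping at that exit yields

$$P(\text{exit})\le C\delta^{-1}\sum\gamma_t^2. \tag{3.2}$$

### 3.1 *Inflation with Excess Supply*

**T3.1.** *Let $H$ be given by (1.1), take a design of value $m$, and let $r(m)<\rho<1$. There is a symmetric market of modulus $\rho$, with affine excess demand and nonnegative cross-price effects in every state, in which $F$ has no zero. For every initial point and all gains satisfying (C1),*

$$v^\top p_t\to+\infty\quad\text{and}\quad v^\top X(p_t)\to-\infty\quad\text{a.s.},$$

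*where $X(p)=Ex(p,\xi)$.*

*Proof.* Fix $S$. Let $u_1$ and $u_0$ be the restrictions of $v$ to $S$ and to its complement, normalized to unit length. They are orthogonal and nonnegative. For some $\phi,\psi\in(0,\pi/2)$,

$$v=u_1\cos\phi+u_0\sin\phi,\qquad a_S=u_1\cos\psi+u_0\sin\psi .$$

Let $\Sigma_S$ be diagonal, with entry 1 on $S$ and $-1$ elsewhere. Set

$$R_S=\cos(\phi+\psi)\,\Sigma_S+\sin(\phi+\psi)\,(u_1u_0^\top+u_0u_1^\top). \tag{3.3}$$

On the plane of $u_1,u_0$ this is the reflection which exchanges $v$ and $a_S$. On the orthogonal complement it equals $\cos(\phi+\psi)\Sigma_S$. So $R_S$ is symmetric, has norm one, and has nonnegative off-diagonal entries.

Take $S$ as the state. For any $\sigma>0$ let

$$x(p,S)=\sigma\omega_S-(I-\rho R_S)p. \tag{3.4}$$

Write $y=v^\top p$. From (3.1), $R_Sv=a_S$ and $R_Sa_S=v$ we obtain

$$E\,v^\top x=-(1-\rho r)y,\qquad E\,v^\top D_Sx=\sqrt{\mu_2}\,(\rho-r)y+\sigma\nu^2. \tag{3.5}$$

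Since $H(z)=\max(z,\alpha z)$ and $v>0$, both expressions are lower bounds for $v^\top F(p)$. Their maximum is at least $c(1+|y|)$. Hence $F$ has no zero.

Next, $H(z)=\frac{\alpha+1}2z+\frac{\alpha-1}2|z|$ and $|x(p,S)|\ge(1-\rho)|p|-C$. These give $v^\top F(p)\ge c|p|-C(1+|y|)$. A suitable average of this bound and the preceding one gives

$$v^\top F(p)\ge c(1+|p|). \tag{3.6}$$

Put $h_t=\gamma_t(1+|p_t|)$ and $Y_t=1+|p_0|+\sum_{j\le t}h_j$, so that $Y_t\to\infty$. Since $|p_{t+1}-p_t|\le Ch_t$, we have $h_t/Y_t\le C\gamma_t$. Moreover

$$y_{t+1}-y_t=\gamma_tv^\top F(p_t)+h_t\eta_{t+1},$$

where the $\eta_{t+1}$ are uniformly bounded martingale differences. The martingale $\sum h_t\eta_{t+1}/Y_t$ is bounded in $L^2$ and converges a.s. Kronecker's lemma gives $\sum_{j\le t}h_j\eta_{j+1}=o(Y_t)$. By (3.6), $y_{t+1}\ge cY_t-o(Y_t)\to\infty$. The assertion about $X$ follows from (3.5). ∎

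With equal weights, the average market is $X(p)=-\bar Ap$, where $\bar A$ is positive definite, has nonpositive off-diagonal entries, and has row sums $1-\rho r>0$. It satisfies assumptions (3.2)–(3.5) of [2] on any cube centered at the equilibrium. Proportional adjustment would therefore find that equilibrium.

The same market shows how the excess supply found in [2] turns into inflation. If $\rho<r$, then (3.5) forces every zero of $F$ to satisfy

$$v^\top\hat p\ \ge\ \frac{\sigma\nu^2}{\sqrt{\mu_2}\,(r-\rho)} .$$

However small $\sigma$ is, this bound tends to infinity as $\rho$ rises to $r$. At $\rho=r$ there is no zero.

### 3.2 *Two Stable Outcomes*

The kink in (1.1) is not essential. Any two different slopes of $H$ can be exploited.

**T3.2.** *Let $H$ satisfy (C3), take a design of value $m$, and let $r(m)<\rho<1$. There is a symmetric market of modulus $\rho$ in which (2.2) has two distinct asymptotically stable equilibria. Started at either one, with gains satisfying (C1), $p_t$ converges to it with probability at least $1-C\sum\gamma_t^2$.*

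*Proof.* Since $H$ is Lipschitz, there are points of differentiability $z_0,z_1$ with $H'(z_0)/H'(z_1)$ as near to $1/\alpha$ as we wish. For this proof redefine $D_S$ to have entry $H'(z_1)$ on $S$ and $H'(z_0)$ elsewhere. Put $\mu_j=(1-m)H'(z_0)^j+mH'(z_1)^j$, and redefine $r$ and $a_S$ accordingly. Then (3.1) still holds, and we can arrange that $r<\rho$.

Let $\theta=r/\rho<1$, and let $\chi$ be truncation to $[-1,1]$. For $\tau>0$ define

$$b_S(p)=\frac{r\tau}2\left[(v+a_S)\,\chi\!\left(\frac{(v+a_S)^\top p}{\theta\tau(1+r)}\right)-(v-a_S)\,\chi\!\left(\frac{(v-a_S)^\top p}{\theta\tau(1-r)}\right)\right].$$

The vectors $v\pm a_S$ are orthogonal, with squared lengths $2(1\pm r)$. So $b_S$ is a gradient with Lipschitz constant $r/\theta=\rho$. At $p=\pm\tau v$ both arguments of $\chi$ equal $\pm1/\theta$. Hence there are disjoint closed cubes $U_\pm$, centered at $\pm v$ and independent of $\tau$ and $S$, such that $b_S=\pm r\tau a_S$ on $\tau U_\pm$.

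The market is as follows. With probability $1-\lambda$, draw $S$ and let

$$x^i=z_1-p^i+b_S^i(p)\quad(i\in S),\qquad x^i=z_0-p^i+b^i_S(p)\quad(i\notin S).$$

With probability $\lambda$, let $x^i=z_2-p^i$ for every $i$.

This last state cancels the average reaction $\bar H=(1-m)H(z_0)+mH(z_1)$. If $\bar H=0$, take $\lambda=0$ and $\epsilon=0$. Otherwise take a point of differentiability $z_2$ of sign opposite to $\bar H$, and put

$$\frac\lambda{1-\lambda}=\frac{|\bar H|}{|H(z_2)|},\qquad\epsilon=\frac{|\bar H|H'(z_2)}{|H(z_2)|}.$$

We can make $\epsilon$ as small as we wish. For if $H'/|H|$ were bounded away from zero on a half-line, $|H|$ would grow exponentially.

On $\tau U_\pm$, the function $F^i$ depends only on $p^i$ and is strictly decreasing. For fixed $y\in U_\pm$, differentiation at $\tau=0$ and (3.1) give

$$\lim_{\tau\downarrow0}\frac{F(\tau y)}{(1-\lambda)\tau}=E[D_S(\pm ra_S-y)]-\epsilon y=\mu_1(\pm v-y)-\epsilon y .$$

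Choose $\epsilon$ and then $\tau$ small. Each $F^i$ then changes sign across the $i$th side of each cube. So each cube contains an interior zero $\hat p_\pm$, and $(p-\hat p_\pm)^\top F(p)<0$ elsewhere in that cube. Both zeros are asymptotically stable.

Finally apply (3.2) with $W=|p-\hat p_\pm|^2$. On the event of no exit, the first step of Appendix A.1, applied to the stopped process, gives convergence to $\hat p_\pm$. ∎

### 3.3 *Cycles and Other Motions*

With many firms, any excess of $\rho$ over $r_*$ permits arbitrary smooth dynamics. Arrange $nk$ prices as an $n\times k$ matrix $p$, with one column for each of $k$ industries. Let $y=p^\top v$ be the vector of industry price indices, and put $q=p-vy^\top$. Norms and gradients refer to the $nk$ entries.

**T3.3.** *Let $H$ be given by (1.1) and let $r_*<\rho<1$. Choose a design with $r(m)<\rho$. Let $G:R^k\to R^k$ be smooth and vanish for $|y|\ge Y$. There is a symmetric market of modulus $\rho$, with $nk$ firms and affine average excess demand, such that on $U=\{|y|\le Y,\ |q|\le1\}$ equation (2.2) gives*

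$$\dot y=cG(y),\qquad\frac d{dt}|q|^2\le-c|q|^2$$

*for some $c>0$.*

*Proof.* Such a design exists by (2.4), since every rational in $(0,1)$ is a value. Let $\zeta$ be smooth, compactly supported, and equal to one near $U$. With $R_S$ from (3.3), define

$$x(p,S)=KD_S^{-1}\omega_S\mathbf 1^\top-(I-rR_S)p+\epsilon\nabla\big[\zeta(p)\,\omega_S^\top p\,G(p^\top v)\big].$$

This market is symmetric, and it has modulus $\rho$ for small $\epsilon>0$. Its average is affine because $E\omega_S=0$.

The vector $D_S^{-1}\omega_S$ is positive on $S$ and negative elsewhere. For large $K$ we therefore have $H(x)=D_Sx$ on $U$. Put $M=E[D_S(I-rR_S)]$ and $\Omega=E[\omega_S\omega_S^\top]$. By (3.1),

$$Mv=0,\qquad v^\top M=0,\qquad \Omega v=0,\qquad E[D_S\omega_S]=\nu^2v,\qquad E[D_Sv\,\omega_S^\top]=\Omega .$$

On $U$ the gradient in the definition of $x$ equals $\omega_SG(y)^\top+v\,\omega_S^\top p\,G'(y)$. Hence

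$$F(p)=-Mq+\epsilon\nu^2vG(y)^\top+\epsilon\Omega qG'(y).$$

It follows that $\dot y=\epsilon\nu^2G(y)$ and $\dot q=-Mq+\epsilon\Omega qG'(y)$.

It remains to show that $M$ is positive on vectors orthogonal to $v$. Both $D_S$ and $R_S$ preserve the plane of $u_1,u_0$ and its orthogonal complement. On the complement, $D_S(I-rR_S)$ acts as a diagonal matrix with entries at least $1-r$. In the plane, the direction orthogonal to $v$ is $e=u_1\sin\phi-u_0\cos\phi$. Its image $R_Se=-u_1\sin\psi+u_0\cos\psi$ has the opposite sign in every coordinate, so $e^\top D_S(I-rR_S)e\ge1$.

Thus $z^\top Mz\ge(1-r)|z|^2$ whenever $v^\top z=0$. The result follows for small $\epsilon$, with $c=\epsilon\nu^2$. ∎

For example, let $k=2$ and $G(y)=(1-|y|^2)y+(-y_2,y_1)$ for $|y|\le2$. Apply (3.2) to $W=(|y|^2-1)^2+|q|^2$ with $\delta=1/4$. Starting on the cycle $W=0$, prices remain in a compact set containing no zero of $F$ with probability at least $1-C\sum\gamma_t^2$. On that event the martingale part of (2.1) converges a.s., so any limit of $p_t$ would be a zero of $F$. Prices therefore stay bounded and never settle.

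## 4. Conclusions and Numerical Values

Uneven reactions can remove the limit of a stochastic price adjustment, even if every state of the market is stable by itself. Table 4.1 expresses T2.1 as the critical condition number $\kappa=(1+\rho_N)/(1-\rho_N)$ of a symmetric market. Convergence to a unique limit is guaranteed below each entry and can fail above it. The last row applies to every saturating reaction satisfying (C3), such as $\tanh$.

TABLE 4.1

| $\alpha$ | $N=2$ | $N=3$ | $N=5$ | $N=10$ | $N=100$ |
|---|---|---|---|---|---|
| 2 | 37.97 | 33.97 | 33.97 | 33.97 | 33.97 |
| 4 | 13.03 | 9.90 | 9 | 9 | 9 |
| 9 | 8.13 | 5.60 | 4.41 | 4 | 4 |
| $\infty$ | 5.83 | 3.73 | 2.62 | 1.92 | 1.22 |

In a symmetric market, (2.1) is stochastic gradient descent on strongly convex functions with a componentwise nonlinearity. Such methods go back to Polyak and Tsypkin [5]. Jakovetić et al. [6] prove convergence for a wide class of odd nonlinearities when the noise is additive and symmetrically distributed. The failures above need shocks which change the slopes of demand. With additive shocks in a symmetric market, $F^i$ has the sign of $X^i$ minus a constant, so the potential plus a linear term is a Lyapunov function.

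Particular failures are known for other nonlinear maps. Karimireddy et al. [7] give counterexamples for the sign function. Beznosikov et al. [8] make gradient descent diverge on three permuted quadratics by keeping only the largest coordinate of each gradient. The equal-weight case of T3.1 shares their device of averaging over permutations. These examples use discontinuous maps and do not identify a threshold.

On the positive side, (2.5) is Strang's condition [4] for the symmetrized product of two positive definite matrices to be positive definite. Its failure shows only that the Euclidean norm can increase for a time. The bound $N^{-1/2}$ in L2.1(b) is the classical maximum-norm argument. To our knowledge, the second case of L2.2, the exact thresholds, their dependence on the arithmetic of $\alpha$, and their sharpness for each individual $H$ are new. T3.3 is in the spirit of Smale's embedding of arbitrary dynamics in competitive systems [9].

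One case is not settled exactly. When $N>\alpha+1$ and $m_*\notin\mathcal V_N$, we have shown that $\rho_N(H)$ is strictly larger than $r_*$ and have bounded the difference. We do not know whether the upper bound in T2.1(ii) is then attained.

## Appendix

### A.1. *Proof of L2.1*

*A convergence criterion.* We use the theorem of Robbins and Siegmund [10]. If nonnegative adapted variables satisfy $E_tV_{t+1}\le(1+a_t)V_t+a_t-Z_t$, with constants $a_t\ge0$ and $\sum a_t<\infty$, then a.s. $V_t$ converges and $\sum Z_t<\infty$.

Suppose that $F(\hat p)=0$, that $V$ has a Lipschitz gradient, that $c|e|^2\le V(e)\le C|e|^2$, and that

$$\nabla V(e)^\top F(\hat p+e)<0\quad\text{for }e\ne0. \tag{A.1}$$

With $e_t=p_t-\hat p$, conditions (C2) and (C3) give

$$E_tV(e_{t+1})\le V(e_t)+\gamma_t\nabla V(e_t)^\top F(p_t)+C\gamma_t^2(1+V(e_t)).$$

So a.s. $V(e_t)$ converges and $\sum\gamma_t|\nabla V(e_t)^\top F(p_t)|<\infty$. A positive limit would eventually confine $e_t$ to a compact set on which the left side of (A.1) is bounded away from zero. This contradicts $\sum\gamma_t=\infty$. Hence $p_t\to\hat p$.

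We obtain $V$ by smoothing a norm, as in Chen et al. [11]. The Moreau envelope

$$V(e)=\min_y\{\|y\|^2+|e-y|^2/\delta\}$$

is convex. Its gradient is $2(e-y)/\delta$, where $y$ is the minimizer, and is Lipschitz. The triangle and Cauchy–Schwarz inequalities give $V(e)\le\|e\|^2\le(1+C\delta)V(e)$.

*Case (a).* By (C2), $x(p,\xi)-x(q,\xi)=-(I-B)(p-q)$ for some $B$ of norm at most $\rho$. Applying $H$ multiplies each component of this difference by a number in $[1,\alpha]$. Taking expectations gives

$$F(p)-F(q)\in-\mathcal M_\rho(p-q).$$

Uniformly on $\mathcal M_\rho$ we have $\|I-\eta M\|\le\exp(-c\eta)+C\eta^2$. So for small $\eta>0$ the map $p\mapsto p+\eta F(p)$ is a contraction, with modulus $\theta<1$, say. Its unique fixed point $\hat p$ is the unique zero of $F$. For small $\delta$ and $e\ne0$,

$$V(e+\eta F(\hat p+e))\le\theta^2(1+C\delta)V(e)<V(e).$$

Convexity of $V$ now gives (A.1).

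*Case (b).* Put $\theta=\rho\sqrt N<1$ and $b(p,\xi)=p+x(p,\xi)$. Then $b$ is $\theta$-Lipschitz in the maximum norm. Let $T^i(p)$ be the root $z$ of $EH[b^i(p,\xi)-z]=0$. The root exists and is unique, because this expectation is continuous, strictly decreasing in $z$, and takes both signs. Monotonicity of $H$ shows that $T$ is also $\theta$-Lipschitz in the maximum norm. Its fixed point $\hat p$ is the unique zero of $F$.

If $|e_i|>\theta\|e\|_\infty$, then $x^i(\hat p+e,\xi)-x^i(\hat p,\xi)$ has the sign of $-e_i$ in every state. Hence $e_iF^i(\hat p+e)<0$.

Form $V$ from the maximum norm. The minimizer $y$ is $e$ truncated at the level $\|y\|_\infty$. Since $|e-y|^2\le\delta\|e\|_\infty^2$, this level is at least $(1-\sqrt\delta)\|e\|_\infty$. For small $\delta$, therefore, $\nabla V(e)$ is supported on coordinates with $|e_i|>\theta\|e\|_\infty$, and it has the sign of $e_i$ there. It is nonzero for $e\ne0$, since $V$ is convex with its only minimum at 0. This gives (A.1). ∎

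### A.2. *Proof of L2.3*

Consider solutions of $\dot e=-M(t)e$, with $M(t)\in\mathcal M_\rho$ measurable. For $\rho=r_*$, (2.7) shows that $|e(t)|$ is nonincreasing. We claim that no solution then has $|e(t)|=1$ throughout $[0,1]$.

Suppose one does. Put $w_i=e_i^2$ and $w(S)=\sum_{i\in S}w_i$. At almost every time,

$$\dot e=-\sum_j\lambda_jD_j(I-B_j)e,$$

a finite convex combination with positive coefficients. The numbers $e^\top D_j(I-B_j)e$ are nonnegative and average to zero, so all of them vanish.

Equality must then hold in (2.7) and in $e^\top D_jB_je\le r_*|D_je|$. So on the support of $e$ the entries of $D_j$ are 1 or $\alpha$, and $|D_je|^2=\alpha$. If $S_j$ is the part of the support where the entry is $\alpha$, then

$$w(S_j)=m_*,\qquad B_je=\frac2{\alpha+1}D_je .$$

Substitution gives

$$\dot w_i=2(\alpha-1)w_i(\pi_i-m_*),\qquad\text{where }\ \pi_i=\sum_{j:\,i\in S_j}\lambda_j .$$

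An absolutely continuous function has zero derivative almost everywhere on any given level set, and there are finitely many sets $S$. So at almost every time, $\dot w(S_j)=0$ for all $j$. Since also $\sum\dot w_i=0$,

$$0=\sum_j\lambda_j\dot w(S_j)-m_*\sum_i\dot w_i=2(\alpha-1)\sum_iw_i(\pi_i-m_*)^2 .$$

Hence $\pi_i=m_*$ wherever $w_i>0$. The positive weights $w_i$ and the sets $S_j$, drawn with probabilities $\lambda_j$, form a design of value $m_*$. This contradiction proves the claim.

It follows that there are $\rho\in(r_*,1)$ and $\theta<1$ such that every solution for $\mathcal M_\rho$ satisfies $|e(1)|\le\theta|e(0)|$. Otherwise there would be $\rho_k\downarrow r_*$ and solutions with $|e^{(k)}(0)|=1$ and $|e^{(k)}(1)|\ge1-1/k$. Along a subsequence, the solutions converge uniformly and their coefficient matrices converge weakly in $L^2$. By convexity the limiting coefficients lie in $\mathcal M_{r_*}$ almost everywhere. The limiting solution would contradict the claim.

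For this $\rho$, iteration gives $|e(t)|\le C\exp(-ct)|e(0)|$. Following the usual converse Lyapunov construction [12], define

$$\|e(0)\|=\sup\,\exp(ct)\,|e(t)|,$$

with the supremum over $t\ge0$ and all measurable $M(\cdot)$ in $\mathcal M_\rho$. This is a norm. Concatenating solutions shows that $\|\exp(-tM)\|\le\exp(-ct)$ for every $M\in\mathcal M_\rho$. ∎

### A.3. *Proof of L2.4*

Let $m$ be such a multiple. Form groups $j=0,\dots,J-1$ of $L$ firms each, and give every firm in group $j$ the weight $2^j/Q$.

For $j=0,\dots,J$, round $mL(2^{J-j}-1)$ up or down at random, preserving its mean, and call the result $T_j$. Then $T_0=mQ$ and $T_J=0$ always. The integer $k_j=T_j-2T_{j+1}$ has mean $mL$ and satisfies $|k_j-mL|<3$. Since $2\le mL\le L-2$, we have $0\le k_j\le L$.

Let $S$ contain $k_j$ uniformly chosen firms from group $j$. Each firm belongs to $S$ with probability $m$. The weight of $S$ is always $\sum_j2^jk_j/Q=T_0/Q=m$. ∎
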